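\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{The optimal restricted isometry bound for the\\ sparse descent subspace-Newton thresholding algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Meng and Zhao proved that their sparse descent subspace-Newton thresholding (SDSNT) algorithm converges if $\delta_{3k}\le\sqrt{3/20}\approx0.387$ and the stepsize is close to one. We prove linear convergence, with stability under noise, for $\delta_{3k}<2-\sqrt2\approx0.586$ and every stepsize in $[5/4,9/5]$. No stepsize rule, constant or adaptive, admits a larger constant. We also show that every stepsize $\alpha>0$ has a positive restricted isometry threshold. We find this threshold exactly for $\alpha\le0.733$ and prove that it has order $\alpha^{-1/2}$ as $\alpha\to\infty$. Under the original hypothesis $\delta_{3k}\le\sqrt{3/20}$, all stepsizes in $[1/2,4]$ are admissible, including the one used in the original experiments.
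\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ with $m\ll n$, and let $y=Ax+\nu$ be noisy measurements of a sparse or nearly sparse vector $x$. A standard model for estimating $x$ is
\begin{align}\label{model}
\min_{z\in\mathbb R^n}\left\{\|y-Az\|_2^2:\ \|z\|_0\le k\right\},
\end{align}
where $\|z\|_0$ counts the nonzero entries of $z$. Guarantees for algorithms that solve \eqref{model} are often stated as bounds on the restricted isometry constant $\delta_{3k}$ of $A$.

For iterative hard thresholding \cite{BD08}, Zhao and Luo \cite{ZL20} obtained the bound $(\sqrt5-1)/2\approx0.618$. Among methods with a least-squares step, Foucart \cite{F11} obtained $1/\sqrt3\approx0.577$ for hard thresholding pursuit (HTP), and Song, Xia and Liu \cite{SXL13} obtained $0.4859$ for subspace pursuit. Newton directions were combined with thresholding in \cite{MZ20,ZXD21,MZ26}. The compressed Newton direction of \cite{MZ26} needs only a small block of the Hessian, but the bound proved for it deteriorates as $n/k$ grows. Sun, Meng and Zhao \cite{SMZ26} then introduced the sparse descent subspace-Newton thresholding (SDSNT) algorithm, which takes a Newton step on the $k$ coordinates where the gradient is largest. They proved convergence for $\delta_{3k}\le\sqrt{3/20}$ and a stepsize $\alpha$ in an interval around $1$. To our knowledge, this is the only guarantee available for SDSNT. Their interval always lies in $|\alpha-1|<1/\sqrt2$, and it is about $(0.996,1.003)$ at $\delta_{3k}=\sqrt{3/20}$. Their experiments, however, use $\alpha=4$.

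We determine the best possible bound on $\delta_{3k}$ for SDSNT and study how the bound depends on the stepsize. Let $\delta^*(\alpha)$ be the supremum of all $\delta\in(0,1)$ with the following property: for every $k$ and every $A$ with $\delta_{3k}<\delta$, SDSNT with stepsize $\alpha$ recovers each $k$-sparse $x$ from $y=Ax$. We prove that
\begin{itemize}
\item $\max_{\alpha>0}\delta^*(\alpha)=2-\sqrt2$, and the maximum is attained at every $\alpha\in[5/4,9/5]$;
\item for $0<\alpha\le0.733$, $\delta^*$ is the inverse of the explicit function $\alpha_-$ in \eqref{apm};
\item $\delta^*(\alpha)>0$ for all $\alpha>0$, and $\delta^*(\alpha)=\Theta(\alpha^{-1/2})$ as $\alpha\to\infty$.
\end{itemize}
The optimal constant exceeds the bounds quoted above for HTP and subspace pursuit. The proof in \cite{SMZ26} estimates the two selection steps and the Newton step one after another. We treat them together, through a quadratic inequality that couples the error, the gradient and the Newton direction. We then compare this inequality, coordinate by coordinate, with the change of a potential function.

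Section \ref{sec-pre} fixes the notation and recalls the algorithm. Section \ref{sec-conv} proves the convergence theorem, and Section \ref{sec-sharp} constructs the counterexamples. Section \ref{sec-concl} lists what remains open.

\section{Preliminary and algorithm}\label{sec-pre}
\subsection{Preliminary}
Throughout, $n\ge3k$ and $\|\cdot\|$ is the Euclidean or spectral norm. For $S\subseteq\{1,\dots,n\}$, we write $\overline S$ for its complement, $\mathbf 1_S$ for its indicator vector and $A_S$ for the corresponding column submatrix. The restriction $x_S$ is padded with zeros when the context requires it. The set $\mathcal L_k(x)$ consists of the indices of $k$ entries of $x$ of largest magnitude.

\begin{Def}[\cite{CT05,F11}]
The restricted isometry constant of order $j$ of $A$ is $\delta_j=\max_{|S|\le j}\|A_S^TA_S-I\|$.
\end{Def}

We need Foucart's estimate for a least-squares step; see also \cite[Lemma 3.1]{SMZ26}.

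\begin{Lem}[{\cite[Eq.~(3.21)]{F11}}]\label{lem-ls}
Let $\delta_{2k}<1$, $y=A\bar x+\nu'$ with $\bar x$ $k$-sparse, and $|T|\le k$. If $z$ minimizes $\|y-Az\|$ over the vectors supported in $T$, then
\[
\|z-\bar x\|\le\frac{\|\bar x_{\overline T}\|}{\sqrt{1-\delta_{2k}^2}}+\frac{\sqrt{1+\delta_k}}{1-\delta_{2k}}\|\nu'\|.
\]
\end{Lem}

Completing the square in $X$ gives two inequalities for real $X,Y$ that will be used repeatedly:
\begin{align}
\gamma X^2-\kappa(X-Y)^2&\le\frac{Y^2}{1/\gamma-1/\kappa}\qquad(0<\gamma<\kappa),\label{sq1}\\
\gamma X^2+\kappa(X-Y)^2&\ge\frac{Y^2}{1/\gamma+1/\kappa}\qquad(\gamma,\kappa>0).\label{sq2}
\end{align}

\subsection{Algorithm}
\noindent\textbf{Algorithm (SDSNT \cite{SMZ26}).} Given $(A,y,k)$ and $\alpha>0$, start from $x^0=0$ and $S^0=\emptyset$. For $p=0,1,\dots$:
\begin{itemize}
\item[S1.] Compute $r^p=A^T(y-Ax^p)$ and $\Omega=\mathcal L_k(r^p)$. Put $u^p=x^p+\alpha d^p$, where
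\[
(d^p)_\Omega=(A_\Omega^TA_\Omega)^{-1}(r^p)_\Omega,\qquad(d^p)_{\overline\Omega}=0.
\]
\item[S2.] Put $S^{p+1}=\mathcal L_k(u^p)$, and let $x^{p+1}$ minimize $\|y-Az\|$ over the vectors $z$ supported in $S^{p+1}$.
\end{itemize}
The normal equations give $(r^p)_{S^p}=0$, and $u^p$ vanishes outside $S^p\cup\Omega$. As is implicit in the proof in \cite{SMZ26}, ties among \emph{zero} entries are resolved so that
\begin{align}\label{ties}
\Omega\cap S^p=\emptyset,\qquad S^{p+1}\subseteq S^p\cup\Omega.
\end{align}
All other ties may be resolved arbitrarily.

\section{Global convergence}\label{sec-conv}
Fix a number $\delta$ with $\delta_{3k}<\delta<0.6$, and set
\[
q=1-\delta^2,\quad\eta=\delta^2-\delta_{3k}^2,\quad S=\mathcal L_k(x),\quad\bar x=x_S,\quad\nu'=\nu+Ax_{\overline S},\quad\varepsilon=\|\nu'\|.
\]
Thus $y=A\bar x+\nu'$. For a fixed iteration $p$, write $Q=S^p$, $T=S^{p+1}$ and $W=S\cup Q\cup\Omega$. Then $T\subseteq W$ and $|W|\le3k$. Let $h,r,d,u$ be the restrictions of $\bar x-x^p,r^p,d^p,u^p$ to $W$, and put
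\[
b=r/q,\qquad\tau=\min_{i\in T}|u_i|,\qquad\sigma=\min_{i\in\Omega}|b_i|.
\]
The selection rules give $|u_i|\le\tau$ for $i\notin T$ and $|b_i|\le\sigma$ for $i\notin\Omega$.

Take parameters $\lambda_1,\lambda_2\ge0$, $\beta\in[0,1]$ and $\omega\in[0,\delta^2]$. We use the letters $h,b,d$ also for scalar variables, with the abbreviations $r=qb$ and $\xi=h-(1+\beta)d$. Define two quadratic forms by
\begin{align}
\psi(h,b,d)&=\lambda_1\left[\delta^2h^2-(h-r)^2\right]+\lambda_2\left[\delta^2\xi^2-2\omega\xi(h-r)+\omega^2h^2-(\xi+\beta r-\omega h)^2\right],\label{psi}\\
\bar\psi(h,b)&=\lambda_1\left[\delta^2h^2-(h-r)^2\right]+\lambda_2\left[\delta^2h^2-2\omega h(h-r)+\omega^2h^2\right],\label{psibar}
\end{align}
and let
\[
\Psi=\sum_{i\in\Omega}\psi(h_i,b_i,d_i)+\sum_{i\in W\setminus\Omega}\bar\psi(h_i,b_i).
\]
The first lemma contains all that we use about the Newton step. Describing a symmetric matrix by quadratic relations between several vectors and their images is in the spirit of the interpolation conditions of \cite{BHG23}.

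\begin{Lem}\label{lem-newton}
We have $\Psi\ge\lambda_1\eta\|h\|^2-25(\lambda_1+\lambda_2)\,\varepsilon\,(\|h\|+\varepsilon)$.
\end{Lem}
\begin{proof}
Put $G=A_W^TA_W$, $E=I-G$ and $v=A_W^T\nu'$. Then $\|E\|\le\delta_{3k}$ and $\|v\|\le\sqrt{1.6}\,\varepsilon$. From $r=Gh+v$ and $(Gd)_\Omega=r_\Omega$ we get, for the vector $\xi=h-(1+\beta)d$,
\[
h-r=Eh-v,\qquad(\xi+\beta r)_\Omega=(E\xi-v)_\Omega.
\]
Write $\Psi=\lambda_1\Psi_1+\lambda_2\Psi_2$ according to the two brackets in \eqref{psi} and \eqref{psibar}. Then
\[
\Psi_1=\delta^2\|h\|^2-\|Eh-v\|^2\ge\eta\|h\|^2-1.2\|h\|\|v\|-\|v\|^2.
\]
Since $\xi=h$ outside $\Omega$ and $E$ is symmetric,
\begin{align*}
\Psi_2&=\delta^2\|\xi\|^2-2\omega\langle\xi,Eh-v\rangle+\omega^2\|h\|^2-\|(E\xi-\omega h-v)_\Omega\|^2\\
&\ge\|E\xi-\omega h\|^2+2\omega\langle\xi,v\rangle-\|E\xi-\omega h-v\|^2
=2\langle E\xi-\omega(1+\beta)d,\,v\rangle-\|v\|^2.
\end{align*}
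Moreover, $\|d\|\le\|r\|/0.4\le4\|h\|+2.5\|v\|$. As $\beta\le1$ and $\omega<0.4$, this gives
\[
\|E\xi-\omega(1+\beta)d\|\le0.6\|h\|+2\|d\|\le9\|h\|+5\|v\|.
\]
Hence $\Psi_2\ge-18\|h\|\|v\|-11\|v\|^2$. The bound on $\|v\|$ completes the proof.
\end{proof}

For a weight $w\in[0,1]$, we measure progress by the potential
\[
V_p=\|\bar x_{\overline{S^p}}\|^2+\frac{w}{1+\delta}\|y-Ax^p\|^2.
\]
The next lemma reduces the decrease of $V_p$ to scalar inequalities. It uses the equalities $|T|=|S|$ and $|\Omega|=|S|$ simultaneously. Each is used separately in \cite{SMZ26}, and the first one also in \cite{F11}. The residual estimate in the proof is the one in \cite[Eq.~(4)]{JTD11}.

\begin{Lem}\label{lem-count}
Let $0<\mu<1$, $\theta=\mu w(1-\delta)^2$ and $c_0=\frac{\mu}{1-\mu}+\mu w$. Suppose that $\bar\psi(h,0)=-h^2$ and that the numbers $\pi_1,\pi_2$ satisfy
\begin{align}\label{prices}
\pi_1\le\tau^2,\qquad\pi_2\ge\max\{\pi_1,c_0\tau^2\}.
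\end{align}
Suppose also that, for all real $h,b,d$,
\begin{itemize}
\item[\rm(i)] $\psi(h,b,d)\le\mu h^2+\theta b^2$;
\item[\rm(ii)] $\psi(h,b,d)\le\pi_1$ if $\alpha|d|\le\tau$;
\item[\rm(iii)] $\psi(0,b,d)\le\pi_1-\pi_2$ if $|b|\ge\sigma$;
\item[\rm(iv)] $\psi(0,b,d)\le\theta b^2-\pi_2$ if $|b|\ge\sigma$ and $\alpha|d|\ge\tau$;
\item[\rm(v)] $\bar\psi(h,b)\le\pi_2$ if $|b|\le\sigma$.
\end{itemize}
Then $\mu(V_{p+1}-V_p)\le-\Psi$.
\end{Lem}
\begin{proof}
Let $D=Q\setminus T$ and $F=T\setminus Q=\Omega\cap T$. The vector $z=x^p-(x^p)_D+r_F/(1+\delta)$ is supported in $T$. Since $r_D=0$ and $(x^p)_D=u_D$,
\begin{align*}
\|y-Ax^{p+1}\|^2-\|y-Ax^p\|^2&\le-2\langle r^p,z-x^p\rangle+(1+\delta)\|z-x^p\|^2\\
&=(1+\delta)\left(\|u_D\|^2-(1-\delta)^2\|b_F\|^2\right).
\end{align*}
Therefore
\[
\Psi+\mu(V_{p+1}-V_p)\le\Psi+\sum_{i\in D}(\mu\bar x_i^2+\mu wu_i^2)-\sum_{i\in F}(\mu\bar x_i^2+\theta b_i^2)=:\sum_{i\in W}e_i,
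\]
where $e_i$ collects the terms with index $i$. For $i\in Q$ we have $b_i=0$ and $h_i=\bar x_i-u_i$. For $i\in\Omega$ we have $h_i=\bar x_i$ and $u_i=\alpha d_i$. The hypotheses, together with \eqref{sq1} in the second row, give the following bounds.
\[
\begin{array}{l|l|l}
&i\in S&i\notin S\\\hline
i\in Q\cap T&e_i=-h_i^2\le\pi_2-\pi_1&e_i=-u_i^2\le-\pi_1\\
i\in Q\setminus T&e_i\le c_0u_i^2\le\pi_2&e_i=(\mu w-1)u_i^2\le0\\
i\in\Omega\cap T&e_i\le0\ \text{ by (i)}&e_i\le-\pi_2\ \text{ by (iv)}\\
i\in\Omega\setminus T&e_i\le\pi_1\ \text{ by (ii)}&e_i\le\pi_1-\pi_2\ \text{ by (iii)}\\
i\in W\setminus(Q\cup\Omega)&e_i\le\pi_2\ \text{ by (v)}&\text{does not occur}
\end{array}
\]
In every cell, the final bound equals $\pi_1(\mathbf 1_S-\mathbf 1_T)_i+(\pi_2-\pi_1)(\mathbf 1_S-\mathbf 1_\Omega)_i$. These numbers sum to zero because $|S|=|T|=|\Omega|=k$.
\end{proof}

To state the main theorem, let $s=s(\delta)$ be the positive root of $s(1+2s)=\delta^2$, and define
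\begin{align}\label{apm}
\alpha_-(\delta)=\frac{\sqrt{s(1+s)}}{1-2s},\qquad
\alpha_+(\delta)=\frac{(1+\delta^2)(1-2\delta^2)}{\delta^2\sqrt{(1-\delta^2)(2-\delta^2)}}.
\end{align}
The function $\alpha_-$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. As $\delta\to0$, we have $\alpha_-(\delta)\sim\delta$ and $\alpha_+(\delta)\sim1/(\sqrt2\,\delta^2)$.

\begin{Thm}\label{thm-main}
Suppose that $\delta_{3k}<\delta$ and that one of the following holds:
\begin{itemize}
\item[\rm(a)] $\delta=2-\sqrt2$ and $5/4\le\alpha\le9/5$;
\item[\rm(b)] $\delta\le\sqrt{2/7}$ and $1\le\alpha\le\alpha_+(\delta)$;
\item[\rm(c)] $\delta\le1/2$ and $\alpha_-(\delta)\le\alpha\le1$.
\end{itemize}
Let $y=Ax+\nu$, $S=\mathcal L_k(x)$, $\nu'=\nu+Ax_{\overline S}$ and $\eta=\delta^2-\delta_{3k}^2$. Then the iterates of SDSNT satisfy
\begin{align}\label{bound}
\|x^p-x_S\|\le2\left(1-\frac\eta4\right)^{p/2}\|x_S\|+\frac{101}{\delta^4\eta}\|\nu'\|,\qquad p\ge0.
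\end{align}
\end{Thm}

\begin{proof}
Take $w=1/\sqrt2$ under (a), and $w=0$ under (b) and (c). For each iteration, we shall choose parameters that satisfy the hypotheses of Lemma \ref{lem-count} and
\begin{align}\label{size}
\lambda_1/\mu\ge0.9,\qquad(\lambda_1+\lambda_2)/\mu\le2\delta^{-4}.
\end{align}
These parameters may depend on the iteration, but $w$ does not.

Under (a) and (b) we use the family
\[
\omega=\delta^2,\qquad\lambda_1=\frac{1-t}{q},\qquad\lambda_2=\frac{t}{\delta^2q},\qquad0<t<1.
\]
The second bracket in \eqref{psi} equals $-q\xi^2+2(\omega-\beta)r\xi-\beta^2r^2+2\omega\beta rh$. Completing the square in $\xi$ and putting $\ell=h+(\beta-\delta^2)b$, we obtain
\begin{align}\label{family}
\psi=R-\frac t{\delta^2}\big(\ell-(1+\beta)d\big)^2,\qquad
R=\delta^2b^2-(h-b)^2+t\big(h-(1-\beta)b\big)^2.
\end{align}
Also,
\begin{align}\label{c12}
\bar\psi=c_1b^2-(h-b)^2,\qquad R|_{h=0}=-c_2b^2,\qquad\text{where }\ c_1=\delta^2+tq,\quad c_2=q-t(1-\beta)^2.
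\end{align}
In particular, $\bar\psi(h,0)=-h^2$. In the variables $(\ell,b)$,
\[
R=-(1-t)\ell^2+2B\ell b-Cb^2,\qquad B=(1-t)q+\beta,\quad C=(q+\beta)^2-tq^2-\delta^2.
\]
If $C>0$ and $\gamma\ge B^2/C-(1-t)$, then $R\le\gamma\ell^2$. If moreover $0<\gamma<t/\delta^2$, then \eqref{sq1} yields
\begin{align}\label{c3}
\psi\le c_3d^2,\qquad c_3=\frac{(1+\beta)^2}{1/\gamma-\delta^2/t}.
\end{align}

\textbf{Firstly, we choose the parameters under (a).} Here $\delta^2=6-4\sqrt2=0.343145\ldots$ and $q=0.656854\ldots$. We take $\pi_1=\tau^2$ and distinguish two cases.

\emph{Case 1: $\sigma^2\le\frac95\tau^2$.} Take
\[
\beta=\delta/2,\qquad t=3/4,\qquad\mu=\sqrt2-1,\qquad\pi_2=\tau^2+c_2\sigma^2.
\]
Then $1-\beta=1/\sqrt2$, $c_0=1$ and $\theta=5-7/\sqrt2=\delta^2-\beta=0.0502\ldots$, while
\[
c_1=0.8357\ldots,\quad c_2=0.2818\ldots,\quad B=0.4571\ldots,\quad C=0.2352\ldots.
\]
So \eqref{prices} holds. Since $q+\theta=1/\sqrt2$, we have the identity
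\[
\mu h^2+\theta b^2-R=(\sqrt2-t)\big(h-b/\sqrt2\big)^2,
\]
which proves (i). We may take $\gamma=0.64$ in \eqref{c3}. This gives $c_3<1.52<(5/4)^2\le\alpha^2$, and hence (ii). Condition (iii) follows from \eqref{family} and \eqref{c12}. At $h=0$ we have $\ell=-\theta b$, so \eqref{sq2} gives
\[
\theta b^2-\psi(0,b,d)=c_2b^2+\frac{\ell^2}\theta+\frac t{\delta^2}\big(\ell-(1+\beta)d\big)^2
\ge c_2b^2+\frac{(1+\beta)^2}{\theta+\delta^2/t}\,d^2.
\]
The last coefficient exceeds $3.29>(9/5)^2\ge\alpha^2$, which proves (iv). Since $c_1-c_2<5/9$, we have $c_1\sigma^2\le\pi_2$, which proves (v). Finally, $\lambda_1/\mu=0.918\ldots$ and $(\lambda_1+\lambda_2)/\mu<9<2\delta^{-4}$.

\emph{Case 2: $\sigma^2>\frac95\tau^2$.} Take
\[
\beta=1/2,\qquad t=1/3,\qquad\mu=4/9,\qquad\pi_2=\max\left\{\tfrac98\tau^2,\ c_1\sigma^2\right\}.
\]
Now $c_0=1.114\ldots<9/8$, so \eqref{prices} holds, and
\[
\theta=0.0539\ldots,\quad c_1=0.5620\ldots,\quad c_2=0.5735\ldots,\quad B=0.9379\ldots,\quad C=0.8513\ldots.
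\]
Since $c_2+\theta>5/8$,
\[
\mu h^2+\theta b^2-R=\tfrac{10}9h^2-\tfrac53hb+(c_2+\theta)b^2\ge\tfrac{10}9\left(h-\tfrac34b\right)^2,
\]
which proves (i). Taking $\gamma=0.37$ in \eqref{c3} gives $c_3<1.35<\alpha^2$, and hence (ii). Conditions (iii) and (iv) follow from $\psi(0,b,d)\le-c_2b^2$, because
\[
\pi_2-\pi_1\le\max\{\tau^2/8,\ c_1\sigma^2\}\le c_2\sigma^2,\qquad\pi_2\le\tfrac58\sigma^2\le(c_2+\theta)\sigma^2.
\]
Condition (v) is immediate. Finally, $\lambda_1/\mu>2$ and $(\lambda_1+\lambda_2)/\mu<6$.

\textbf{Secondly, we choose the parameters under (b).} Write $z=\delta^2\le2/7$, and take
\[
\beta=z,\qquad t=\frac{1-2z}{(1-z)(2-z)}\le\frac12,\qquad\mu=\frac z{1-z}.
\]
Then $\theta=0$, $\ell=h$, $c_1=c_2>0$ and $c_0=z/(1-2z)<1$. We have $R=\mu h^2-(1/q-t)(h-qb)^2\le\mu\ell^2$. This proves (i). It also gives \eqref{c3} with $\gamma=\mu$, since
\[
\frac1\mu-\frac zt=\frac{(1-z^2)(1-3z+z^2)}{z(1-2z)}>0.
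\]
The resulting constant is
\[
c_3=\frac{z(1+z)(1-2z)}{(1-z)(1-3z+z^2)}.
\]
The inequality $c_3\le1$ is equivalent to $1-5z+5z^2+z^3\ge0$. It holds because this polynomial decreases on $[0,2/7]$ and equals $1/343$ at $2/7$. Next,
\[
\psi(0,b,d)=-c_2b^2-Kd^2,\qquad K=\frac{t(1+z)^2}{z}=1+\frac{1-2z-3z^3}{z(1-z)(2-z)}\ge1.
\]
Take $\pi_1=\min\{1,K/\alpha^2\}\tau^2$ and $\pi_2=\pi_1+c_2\sigma^2$. Then (iii), (iv) and (v) hold. Since $\alpha\ge1$ and $c_3\le1\le K$, we have $c_3\tau^2/\alpha^2\le\pi_1$, which gives (ii). Since $K/c_0=\alpha_+(\delta)^2\ge\alpha^2$ and $c_0<1$, we have $c_0\tau^2\le\pi_1$, which gives \eqref{prices}. Finally, $\lambda_1/\mu=(1-t)/z$ and $\lambda_2/\mu=t/z^2$, so \eqref{size} holds.

\textbf{Thirdly, we choose the parameters under (c).} Here $s=s(\delta)<0.184$. Put $a=1-2s$, so that $q=(1+s)a$, and take
\[
\omega=0,\qquad\beta=\frac{2s}a,\qquad\lambda_1=\frac1a,\qquad\lambda_2=\frac1{1+2s},\qquad\mu=\frac12.
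\]
Then $\beta<1$, $\theta=0$, $c_0=1$, and \eqref{size} holds. Since $a\xi=ah-d$, expanding \eqref{psi} and \eqref{psibar} gives
\begin{align}
a^2\psi&=s(1+s)d^2-\big(ah-(1-s)d\big)^2-\frac{(r-ah-2sd)^2}{1+2s},\label{small}\\
a^2\bar\psi&=2sr^2-(ah-r)^2.\nonumber
\end{align}
Thus $\bar\psi(h,0)=-h^2$. Take $\pi_1=\tau^2$ and $\pi_2=\max\{\tau^2,\,2sq^2\sigma^2/a^2\}$, so that \eqref{prices} and (v) hold.

By \eqref{small}, $\psi\le\alpha_-(\delta)^2d^2$, which proves (ii). Applying \eqref{sq1} with $X=(1-s)d$ and $Y=ah$ to the first two terms of \eqref{small}, we get $\psi\le\frac{s(1+s)}{1-3s}h^2$. This proves (i), because $2s^2+5s<1$. By \eqref{sq2} with $X=2sd$ and $Y=r$,
\[
-a^2\psi(0,b,d)=(1-3s)d^2+\frac{(r-2sd)^2}{1+2s}\ge(1-3s)\max\left\{d^2,\frac{r^2}q\right\}\ge\max\{a^2d^2,\,2sr^2\},
\]
where the last step uses $s\le1/5$. This proves (iii). Since $\alpha\le1$, it also proves (iv).

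\textbf{Finally, we derive the error bound.} In all cases, Lemmas \ref{lem-newton} and \ref{lem-count} and \eqref{size} give
\[
V_{p+1}\le V_p-0.9\,\eta\|h\|^2+50\,\delta^{-4}\varepsilon(\|h\|+\varepsilon).
\]
We also have $\delta^4\eta<0.05$ and
\[
V_p\le\|h\|^2+\frac{(\|h\|+\varepsilon)^2}{\sqrt2}\le2\|h\|^2+3\varepsilon^2,\qquad
\frac{50\,\varepsilon\|h\|}{\delta^4}\le0.4\,\eta\|h\|^2+\frac{1563\,\varepsilon^2}{\delta^8\eta}.
\]
Combining these inequalities yields
\begin{align}\label{contract}
V_{p+1}\le\left(1-\frac\eta4\right)V_p+\frac{1600\,\varepsilon^2}{\delta^8\eta}.
\end{align}
Iterating \eqref{contract} and using $V_0\le2\|\bar x\|^2+3\varepsilon^2$, we obtain
\[
\sqrt{V_p}\le\sqrt2\left(1-\frac\eta4\right)^{p/2}\|\bar x\|+\left(\sqrt3+\frac{80}{\delta^4\eta}\right)\varepsilon.
\]
Since $\delta<0.6$, Lemma \ref{lem-ls} gives $\|x^p-\bar x\|\le1.25\sqrt{V_p}+3.2\,\varepsilon$, and \eqref{bound} follows.
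\end{proof}

\begin{Rem}
Let $x$ be $k$-sparse and $\nu=0$. By \eqref{bound}, $\|x^p-x\|$ eventually falls below the smallest nonzero $|x_i|$. Then $S^p$ contains the support of $x$, and so $x^p=x$. Recovery is therefore exact after finitely many iterations.
\end{Rem}

\begin{Rem}
For $\delta^2=5/32>3/20$ we have $s=1/8$, $\alpha_-=1/2$ and $\alpha_+=4.07\ldots$. Hence $\delta_{3k}\le\sqrt{3/20}$ guarantees convergence for every $\alpha\in[1/2,4]$.

Theorem \ref{thm-main} covers every pair $(\delta_{3k},\alpha)$ allowed by \cite[Theorem 3.2]{SMZ26}. Indeed, such a pair satisfies $|1-\alpha|+\sqrt2\delta_{3k}<1/\sqrt2$, and so $\sqrt2\delta_{3k}<\alpha<2$. If $\alpha\ge1/2$, take $\delta^2=5/32$. Otherwise take $\delta=\alpha_-^{-1}(\alpha)$, for which $\delta\ge(1-2s)\alpha\ge3\alpha/4>\delta_{3k}$.

The form of the estimate differs from that in \cite{SMZ26}. There the error itself contracts at each step, whereas here the potential contracts, as in \eqref{contract}. We have not optimized the constants in \eqref{bound}.
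\end{Rem}

\section{Sharpness}\label{sec-sharp}
We now give three obstructions to recovery, all reached from the prescribed initial point $x^0=0$. The second is a spurious fixed point. For iterative hard thresholding, the link between such points and small stepsizes was studied in \cite{BE13,CT15}.

\begin{Thm}\label{thm-sharp}
Let $k\ge3$ and $0<\delta<1$. In each of the following cases there are a matrix $A$ with $\delta_{3k}<\delta$ and a $k$-sparse vector $x$ such that SDSNT, applied to $y=Ax$, does not converge to $x$:
\begin{itemize}
\item[\rm(a)] $\delta>2-\sqrt2$, with arbitrary positive stepsizes that may change from one iteration to the next;
\item[\rm(b)] $\alpha<\alpha_-(\delta)$;
\item[\rm(c)] $\alpha>(2-\delta)/\delta^2$.
\end{itemize}
The ratio $m/n$ can be taken arbitrarily small.
\end{Thm}

\begin{proof}
Choose $\hat\delta\in(0,\delta)$ for which the relevant strict inequality still holds with $\hat\delta$ in place of $\delta$. In each case we shall give a small symmetric matrix $\hat G$ with $\|\hat G-I\|=\hat\delta$, an $l$-sparse vector $\hat x$ with $l\le2$, and a set $Q_0$ of $l$ indices. We embed these data as
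\[
A=\begin{pmatrix}\hat G^{1/2}&0&0\\ \zeta\,\mathbf e_1\mathbf 1_{Q_0}^T&I_{k-l}&0\\0&0&A'\end{pmatrix},\qquad
x=\begin{pmatrix}\hat x\\M\mathbf 1\\0\end{pmatrix}.
\]
Here $\mathbf e_j$ denotes a standard basis vector, $\mathbf 1$ is the all-ones vector, and $A'$ has at least $3k$ columns and satisfies $\delta_{3k}(A')<\delta$. Gaussian matrices provide such an $A'$ with arbitrarily small aspect ratio \cite{CT05}. We first take $\zeta>0$ small, so that $\delta_{3k}(A)<\delta$, and then take $M$ large. Call the three blocks of indices $N_1,N_2,N_3$.

As $M\to\infty$, the entries of $A^Ty$ are $\zeta M+O(1)$ on $Q_0$, $M+O(1)$ on $N_2$, and $O(1)$ elsewhere. Hence $S^1=Q_0\cup N_2$.

Suppose that $S^p=\hat Q\cup N_2$ with $\hat Q\subset N_1$. The least-squares step fits the second block row exactly. Thus $x^p=M+O(1)$ on $N_2$, and $\hat z=(x^p)_{N_1}$ is the vector supported in $\hat Q$ with $(\hat G(\hat x-\hat z))_{\hat Q}=0$. The vector $r^p$ equals $\hat r=\hat G(\hat x-\hat z)$ on $N_1$ and vanishes elsewhere. In all cases below, $\hat\Omega=N_1\setminus\hat Q$ has at most two elements and $\hat r$ has no zero entry on it. So $\Omega$ consists of $\hat\Omega$ and some indices in $N_3$. It follows that $d^p$ is supported in $\hat\Omega$ and does not depend on $M$, and that
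\[
(d^p)_{\hat\Omega}=(\hat G_{\hat\Omega\hat\Omega})^{-1}\hat r_{\hat\Omega}+O(\zeta^2).
\]

\textbf{(a) A wrong index is never removed.} Let
\[
U=\frac12\begin{pmatrix}1&-1&\sqrt2\\-1&1&\sqrt2\\\sqrt2&\sqrt2&0\end{pmatrix},\qquad
\hat G=I+\hat\delta U,\qquad\hat x=(1-\hat\delta/2)(1,1,0)^T,\qquad Q_0=\{1,3\}.
\]
Since $U^2=I$, for $\hat Q=\{1,3\}$ we find
\[
\hat z=\hat x-(I-\hat\delta U)\mathbf e_2=(1-\hat\delta,\ 0,\ \hat\delta/\sqrt2)^T,\qquad\hat r=(1-\hat\delta^2)\mathbf e_2.
\]
The vector $u^p$ is supported on the $k+1$ indices of $N_1\cup N_2$, and thresholding discards an entry of smallest magnitude among them. Since $\hat\delta>2-\sqrt2$, we have $\hat\delta/\sqrt2>1-\hat\delta$. So the discarded index is $1$ or $2$, whatever the stepsize. The same holds for $\hat Q=\{2,3\}$, because $\hat G$ and $\hat x$ are invariant under exchanging the indices $1$ and $2$. By induction, every $S^p$ misses one of these two indices.

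\textbf{(b) A fixed point.} With $s=s(\hat\delta)$ and $g=\sqrt{s(1+s)}$, let
\[
\hat G=\begin{pmatrix}1+s&g\\g&1-s\end{pmatrix},\qquad\hat x=(1-s,0)^T,\qquad Q_0=\{2\}.
\]
The eigenvalues of $\hat G$ are $1\pm\hat\delta$. For $\hat Q=\{2\}$ we get $\hat z=(0,g)^T$, $\hat r_1=(1+s)(1-2s)$ and $d^p_1=1-2s$. The inequality $\alpha<\alpha_-(\hat\delta)$ says that $\alpha(1-2s)<g$. Hence $S^{p+1}=S^p$, and the index $1$ is never selected.

\textbf{(c) A cycle of length two.} With $J$ the $2\times2$ all-ones matrix, let
\[
\hat G=\begin{pmatrix}I_2&-\hat\delta J/2\\-\hat\delta J/2&I_2\end{pmatrix},\qquad\hat x=(1,0,1,0)^T,\qquad Q_0=\{1,2\}.
\]
The eigenvalues of $\hat G$ are $1,1,1\pm\hat\delta$. For $\hat Q=\{1,2\}$,
\[
\hat z=(1-\hat\delta/2,\ -\hat\delta/2,\ 0,\ 0)^T,\qquad\hat r=(0,\ 0,\ 1-\hat\delta^2/2,\ -\hat\delta^2/2)^T,
\]
and $(d^p)_{N_1}=\hat r+O(\zeta^2)$. Since $\alpha\hat\delta^2/2>1-\hat\delta/2$, we get $S^{p+1}=\{3,4\}\cup N_2$ for small $\zeta$ and large $M$. The same computation with the two pairs exchanged gives $S^{p+2}=S^p$. Each of these two supports misses a nonzero entry of $x$.
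\end{proof}

\begin{Rem}
For a fixed stepsize, these failures do not depend on the convention \eqref{ties}. After a small generic perturbation of the columns in $N_3$, the vector $r^p$ has no zero entry outside $S^p$, so \eqref{ties} holds automatically. The strict inequalities used above are preserved.
\end{Rem}

\begin{Cor}\label{cor}
We have $0<\delta^*(\alpha)\le2-\sqrt2$ for every $\alpha>0$, and
\[
\delta^*(\alpha)=\begin{cases}\alpha_-^{-1}(\alpha),&0<\alpha\le\alpha_-(1/2)=0.7339\ldots,\\2-\sqrt2,&5/4\le\alpha\le9/5.\end{cases}
\]
Moreover, $(2^{-1/4}-o(1))\,\alpha^{-1/2}\le\delta^*(\alpha)\le\sqrt2\,\alpha^{-1/2}$ as $\alpha\to\infty$.
\end{Cor}
\begin{proof}
The lower bounds follow from Theorem \ref{thm-main} and the behavior of $\alpha_\pm$ as $\delta\to0$. The upper bounds follow from Theorem \ref{thm-sharp}, whose part (c) applies whenever $\delta^2\ge2/\alpha$.
\end{proof}

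For the unit Newton step, the two theorems give
\[
0.534<\sqrt{2/7}\le\delta^*(1)\le\alpha_-^{-1}(1)<0.584<2-\sqrt2.
\]
Thus the optimal constant can be attained only with a stepsize larger than one.

\section{Conclusions}\label{sec-concl}
The largest bound on $\delta_{3k}$ that guarantees recovery by SDSNT is $2-\sqrt2$. Constant stepsizes attain it, and adaptive ones cannot exceed it. Under the hypothesis $\delta_{3k}<\delta\le1/2$, the smallest stepsize that guarantees recovery is exactly $\alpha_-(\delta)$, and the supremum of such stepsizes has order $\delta^{-2}$. We have not determined $\delta^*(\alpha)$ exactly for $\alpha_-(1/2)<\alpha<5/4$ or for $\alpha>9/5$.

\end{document}
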